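# Decidable Theories and Query Inference Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasarch and Hird showed that if a query language $L$ reduces to $[S,<]^2$ then the computable sets cannot be learned with queries to $L$, even by teams and with a bounded number of anomalies. They built reductions for several particular languages. In this paper we determine which second order languages containing $<$ have such a reduction: exactly those whose theory is decidable. The language may contain any functions and relations, of any arity. The same equivalence holds for first order languages containing $<$ that are NIP or that define a perfect family of sets. Thus the computable sets cannot be learned with queries to $[S,<,\mathrm{POW}_2,\mathrm{POW}_3]^2$, to $[+,<,\mathrm{FAC}]$, or to any decidable extension of Büchi arithmetic. We also show that in every decidable second order language containing $<$, quantifiers over sets can be replaced by quantifiers over finite sets, and one can decide whether a query has uncountably many solutions.

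## 1 Introduction

A query inference machine, introduced by Gasarch and Smith [13], tries to learn a computable set by asking questions about it in a language $L$. For which $L$ can one machine learn $COMP$, the class of all computable sets? It can when $L=[+,\times]$, and it cannot when $L=[S,<]$ [13] or $L=[+,<]$ [12].

Gasarch and Hird [10] gave a general reason for the negative answers. They defined a reduction $\le_{\mathsf N}$ between languages and showed that $L\le_{\mathsf N}[S,<]^2$ implies $COMP\notin[1,d]QBC^a[L]$, as well as a mindchange hierarchy. Gasarch and Lee [11] obtained further separations for languages that reduce to $[S,<]^2$. The reductions in [10] come from knowledge of the particular language. Base $b$ notation is used for $[+,<,\mathrm{POW}_b]$. The contraction method of [8] is used for languages such as $[S,<,\mathrm{FAC}]^2$, where it gives only a weaker reduction $\le_{wb}$, from which nonlearnability of $COMP$ is not derived.

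Our main point is that **a decision procedure for $L$ is enough to build the reduction**. The terms in the following theorem are defined in Section 2.

**Theorem 1.1** *Let $L$ be a query language in which $<$ is definable. Assume one of the following.*

- *(a) $L$ is second order.*
- *(b) $L$ is first order and defines a perfect family.*
- *(c) $L$ is first order and NIP.*

*Then the following are equivalent.*

1. *$L$ is decidable.*
2. *$L$ has a counting set.*
3. *$L\le_{\mathsf N}[S,<]^2$.*
4. *$L\le_{wb}[S,<]^2$.*
5. *$L$ is QCD.*

*In case (a) they are also equivalent to $L$ being CD.*

For second order languages with $<$ this is a complete characterization. For first order languages it is not, since we do not treat those that satisfy neither (b) nor (c).

The proof has the following parts.

1. Tools.
   - (a) Decidability bounds the number of colors that recur in a definable coloring (Section 3).
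   - (b) There is a computable sequence along which every formula has a definable limit (Section 4).
   - (c) These two facts give a counting set whenever $L$ can code finite sets (Section 5).
2. The three cases.
   - (a) A decidable second order language needs only quantifiers over finite sets, so 1c applies (Section 6).
   - (b) A perfect family gives a decidable extension that codes finite sets, so 1c applies again (Section 7).
   - (c) In the NIP case we eliminate quantifiers along the sequence of 1b (Section 8).

A reader interested only in second order languages can skip Sections 7 and 8.

The closest earlier work on the logical side concerns $[S,<]^2$ extended by *unary* predicates. There McNaughton's theorem [16], the homogeneous sets of Rabinovich and Thomas [19], and the elimination of the uncountability quantifier [2, 14] are available. They rely on finite automata or on composition over intervals, neither of which is given in advance when the relations are arbitrary.

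Several of our ideas have known sources.

- Lemma 3.2 is a version with parameters of an observation of Elgot and Rabin [8]. Related ways of deriving regularity from decidability appear in [4, 5].
- The limits in Section 4 are the definable types of MacDowell, Specker, and Gaifman (see [9]).
- Keeping only the best run, as in Section 6.2, is an idea of Muller and Schupp [18]. The test for uncountability follows [2, 14].
- Forcing with a definable order to get a decidable extension is due to Soprunov [21].
- Section 8 is in the spirit of Semenov [20] and of Baldwin and Benedikt [1].

## 2 Definitions

### 2.1 Query Languages

A *query language* $L$ has equality, a numeral for each element of $\mathsf N$, and a computable list of symbols for functions and relations on $\mathsf N$. It is *second order*, marked by a superscript 2, if it can quantify over subsets of $\mathsf N$. A *query* is a formula $\psi(X)$ whose only free variable is the set variable $X$. A formula does not contain $X$ unless we display it. The predicates $\mathrm{POW}_b$, $\mathrm{POLY}_b$, and $\mathrm{FAC}$ hold of the powers of $b$, the $b$th powers, and the factorials.

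**Definition 2.1** Let $L$ be a query language.

1. $L$ is *decidable* if its set of true sentences is computable. It is *ordered* if $<$ is definable.
2. Let $G$ be an infinite definable set. A first order $L$ *codes the finite subsets of $G$* if, for some formula $\gamma$, the sets $\{x:\gamma(x,\vec b)\}$ are exactly the finite subsets of $G$.
3. A *perfect family* is a family $C_b=\{\vec a\in\mathsf N^k:\theta(\vec a,b)\}$, with $b$ ranging over a nonempty definable set $B$ of tuples, that has no isolated member. That is, for all $b\in B$ and $n$ there is $c\in B$ such that $C_c\ne C_b$ and $C_c$ agrees with $C_b$ on $[0,n)^k$.
4. A formula $\theta(\vec x,\vec y)$ *shatters* $\vec a_1,\dots,\vec a_r$ if every subset of $\{1,\dots,r\}$ equals $\{j:\theta(\vec a_j,\vec b)\}$ for some $\vec b$. $L$ is *NIP* if no formula shatters arbitrarily long lists.

**Convention 2.2** We write $\vec a\le n$ if all coordinates of $\vec a$ are at most $n$. We order $\mathsf N^k$ by largest coordinate and then lexicographically. This order has type $\omega$ and is definable in any ordered language. To *find* a definable object is to compute a formula for it.

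### 2.2 Inference and Reductions

We use the inference classes of [10]. In $QEX[L]$ the machine asks queries over $L$ and its conjectures converge to a program for the target set. In $QBC[L]$ almost all conjectures must be correct, but they may vary. A superscript $a$ allows $a$ errors in a program, and $*$ allows finitely many. A subscript $n$ allows $n$ mindchanges. The prefix $[1,d]$ asks that one of $d$ machines succeed on each target. $PEX$ is inference from data alone with total conjectures.

**Definition 2.3** ([10])

1. $L\le_{\mathsf N}[S,<]^2$ if there are an infinite computable set $E$, a computable bijection $f:E\to\mathsf N$, and a computable map from queries $\psi$ over $L$ to queries $\psi'$ over $[S,<]^2$, such that $\psi(A)\Leftrightarrow\psi'(f(A))$ for all $A\subseteq E$.
2. The weaker reduction $\le_{wb}$ lets $f$ depend computably on $\psi$ and have an effectively given ultimately periodic range.
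3. $L$ is *CD* if one can decide whether a given query holds of uncountably many sets.
4. $L$ is *QCD* if, given $\psi$, one can compute a member of $\{\psi,\neg\psi\}$ that holds of uncountably many sets.

**Proposition 2.4** ([10, Section 5]) *If $L\le_{\mathsf N}[S,<]^2$ then, for all $a,n\in\mathsf N$ and $d\ge1$, we have $COMP\notin[1,d]QBC^a[L]$ and $PEX_{n+1}-QEX^a_n[L]\neq\emptyset$.*

### 2.3 Counting Sets

On a counting set a query can only inspect finitely many points and count the rest.

**Definition 2.5** An infinite computable set $E$ is a *counting set* for $L$ if from a query $\psi$ one can compute a finite $E_0\subseteq E$ and, for each $C\subseteq E_0$, a truth value $t_C$ and a finite description of an ultimately periodic $U_C\subseteq\mathsf N$, with the following properties. Let $A\subseteq E$ and $C=A\cap E_0$.

1. If $A$ is finite then $\psi(A)$ holds iff $|A-E_0|\in U_C$.
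2. If $A$ is infinite then $\psi(A)$ has truth value $t_C$.

**Lemma 2.6** *If $L$ has a counting set then $L\le_{\mathsf N}[S,<]^2$ and $L$ is QCD. If $L\le_{wb}[S,<]^2$ or $L$ is QCD then $L$ is decidable.*

**Proof:** Map the counting set increasingly onto $\mathsf N$. The conditions in Definition 2.5 can then be written in $[S,<]^2$. Also, $t_\emptyset$ tells us which of $\psi,\neg\psi$ holds of all infinite subsets of $E-E_0$, so $L$ is QCD.

For the second statement view a sentence as a query $\psi$ that ignores $X$. Given a reduction, $\psi$ is true iff $\psi'(\emptyset)$ is true, and $[S,<]^2$ is decidable [7]. A QCD procedure must return whichever of $\psi,\neg\psi$ is true. ∎

## 3 $L$ Decidable $\Rightarrow$ Few Colors Recur

In this section $L$ is decidable and ordered. Either it is first order and codes the finite subsets of $G$, or it is second order and $G=\mathsf N$. In both cases we can quantify over finite subsets of $G$.

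**Definition 3.1** Fix $k$. A *block* is a $k$-tuple of finite subsets of $G$ with nonempty union. Its minimum and maximum are those of the union. A *definable coloring* is a family of functions $c_P$ on blocks such that $c_P(\beta)=c_P(\beta')$ is a definable relation of $(P,\beta,\beta')$. The parameter $P$ ranges over a definable collection of tuples, which may include arbitrary sets if $L$ is second order. A color *recurs* in $c_P$ if it is taken by blocks with arbitrarily large minimum.

When we describe a coloring on only some objects, the others get one extra color.

**Lemma 3.2** *For every definable coloring there is $K$ such that, for all $P$, at most $K$ colors recur in $c_P$.*

**Proof:** We use Trakhtenbrot's theorem in the following form (see [6]): it is undecidable whether a first order sentence holds in some finite nonempty directed graph.

Consider a parameter $P$ and finite sets $U_1,\dots,U_k,V,W\subseteq G$ with $\emptyset\ne V\subseteq\bigcup_jU_j$. For $s\in V$ let $s^+$ be the next element of $V$, or $\infty$ if there is none. Let $\beta_s$ be the block $(U_j\cap[s,s^+))_{j\le k}$. These data determine a finite nonempty directed graph. Its vertices are the colors $c_P(\beta_s)$ for $s\in V$. Its edges are the pairs $(c_P(\beta_s),c_P(\beta_{s^+}))$ with $s\in V\cap W$ and $s^+\neq\infty$. From a sentence $\sigma$ about graphs we can compute a sentence of $L$ saying that some such data determine a model of $\sigma$.

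Assume there is no bound $K$. We show that every finite nonempty directed graph arises. Choose $P$ so that distinct recurring colors can be assigned to the vertices. Make a list consisting of the tail and head of each edge in turn, followed by all the vertices. Choose blocks with the listed colors, each beginning after the previous one ends. Let the $U_j$ be their coordinatewise unions, $V$ their minima, and $W$ the minima of the blocks listed as tails. These data determine the given graph.

Hence the decision procedure for $L$ decides finite satisfiability, a contradiction. ∎

## 4 Definable Limits

In this section $L$ is first order, decidable, and ordered, and $G$ is an infinite definable set.

**Lemma 4.1** *Given $\theta(\vec x,u)$ and an infinite definable $D$, one can find an infinite definable $D'\subseteq D$ such that, for every $\vec a$, the truth value of $\theta(\vec a,u)$ is constant for all large $u\in D'$.*

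**Proof:** Let $s_n(u)$ be the string of truth values $\theta(\vec a,u)$ for $\vec a\le n$, listed in the order of Convention 2.2. It is a prefix of $s_{n+1}(u)$. Equality and lexicographic comparison of $s_n(u)$ and $s_n(u')$ are definable in $(n,u,u')$.

Let $t_n$ be the lexicographically least string that equals $s_n(u)$ for infinitely many $u\in D$. By the pigeonhole principle $t_n$ is a prefix of $t_{n+1}$. Let $d(n)$ be the least $u>n$ in $D$ with $s_n(u)=t_n$. The function $d$ is definable; let $D'$ be its range. Every $u\in D'$ other than $d(0),\dots,d(n-1)$ has $s_n(u)=t_n$. ∎

List all formulas $\theta_0,\theta_1,\dots$, each with its variables arranged as $(\vec x,u)$. Applying Lemma 4.1 to them in turn, we find $G\supseteq D_0\supseteq D_1\supseteq\cdots$.

**Definition 4.2**

1. $\lim_u\theta_n(\vec x,u)$ is the formula saying that $\theta_n(\vec x,u)$ holds for all large $u\in D_n$.
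2. $a\ll_n u$ means that $a<u$, that $u\in G$, and that $\theta_j(\vec b,u)\Leftrightarrow\lim_v\theta_j(\vec b,v)$ for all $j\le n$ and $\vec b\le a$.
3. $e_0=\min G$, and $e_i$ is the least $u$ with $e_{i-1}\ll_iu$. Let $E=\{e_0,e_1,\dots\}$.

Since the $D_n$ are nested, any finitely many instances $\theta(\vec a,u)$ take their limit values simultaneously at arbitrarily large $u\in G$. It follows that limits respect equivalence, implication, and the Boolean operations. It also follows that each $e_i$ exists. We can find the relation $\ll_n$ from $n$, so $E$ is computable. If $a'\le a\ll_nu$ and $n'\le n$ then $a'\ll_{n'}u$.

**Lemma 4.3**

1. *Given $\theta(x,u)$ such that $\lim_u\theta(a,u)$ holds for every $a$, one can compute $i_0\geq1$ such that $\theta(e_{i-1},e_i)$ holds for all $i\ge i_0$.*
2. *Call $(u_1,\dots,u_k)$ **$n$-sparse** if $0\ll_nu_1\ll_n\cdots\ll_nu_k$. Given $\phi(u_1,\dots,u_k)$, one can compute $n$ such that $\phi$ has the same truth value on all $n$-sparse tuples.*

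**Proof:** For part 1 take $i_0$ larger than the index of $\theta$. For part 2 take $n$ larger than the indices of the formulas $\lim_{u_{j+1}}\cdots\lim_{u_k}\phi$ with last variable $u_j$, for $1\le j\le k$. On an $n$-sparse tuple we may replace the arguments by limits one at a time, starting from the last. Hence the value of $\phi$ is $\lim_{u_1}\cdots\lim_{u_k}\phi$. ∎

## 5 $L$ Codes Finite Sets $\Rightarrow$ $L$ Has a Counting Set

We keep the assumptions and notation of Section 4, and assume also that $L$ codes the finite subsets of $G$. The letters $F,H$ range over those subsets.

**Definition 5.1** For a definable relation $R(\vec y,F)$ let
$$\partial R(\vec y,F)\iff\lim_uR(\vec y,F\cup\{u\}).$$

Thus $\partial^kR$ describes the effect of adding $k$ very sparse elements to $F$. We first show that it cannot depend on $k$ in a complicated way.

**Lemma 5.2** *Given $R$, one can compute $j<k$ with $\partial^jR=\partial^kR$. Hence the sequence $(\partial^kR)_{k\ge0}$ is ultimately periodic.*

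**Proof:** With parameter $m$, color a nonempty $H$ by
$$c_m(H)=\{(\vec b,F):\vec b\le m,\ F\subseteq G\cap[0,m],\ R(\vec b,F\cup H)\}.$$
Let $K$ be the bound from Lemma 3.2.

Fix $m$ and $k\ge1$. We can successively choose arbitrarily large $u_1<\dots<u_k$ in $G$ such that, for $1\le i\le k$ and for the finitely many pairs $(\vec b,F)$ bounded by $m$,
$$\partial^{k-i+1}R(\vec b,F\cup\{u_1,\dots,u_{i-1}\})\iff\partial^{k-i}R(\vec b,F\cup\{u_1,\dots,u_i\}).$$
Then $c_m(\{u_1,\dots,u_k\})$ is the restriction of $\partial^kR$ to those pairs. So this restriction is a recurring color.

If $\partial R,\dots,\partial^{K+1}R$ were distinct then their restrictions would be distinct for large $m$, contrary to the choice of $K$. Hence $j$ and $k$ exist. Since $L$ is decidable we can search for them. ∎

**Lemma 5.3** *Given $R$ and a definable $h:\mathsf N\to\mathsf N$, one can compute $i_0\geq 1$ such that for all $i\ge i_0$, $\vec b\le h(e_{i-1})$, and $F\subseteq G\cap[0,e_{i-1}]$,*
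$$R(\vec b,F\cup\{e_i\})\iff\partial R(\vec b,F).$$

**Proof:** Let $\theta(a,u)$ say that $R(\vec b,F\cup\{u\})\Leftrightarrow\partial R(\vec b,F)$ for all $\vec b\le h(a)$ and $F\subseteq G\cap[0,a]$. For fixed $a$ this is a finite conjunction of instances whose limits are true. Apply Lemma 4.3.1. ∎

We now turn to infinite sets. For $A\subseteq E$ let $A_i=A\cap[0,e_i]$.

**Lemma 5.4** *Given $\phi(\vec y,X)$, one can find a definable $\phi^*(\vec y,F)$ such that the following hold.*

1. *$\partial\phi^*=\phi^*$.*
2. *For every infinite $A\subseteq E$ and every $\vec b$, we have $\phi(\vec b,A)\Leftrightarrow\phi^*(\vec b,A_i)$ for all large $i$.*

**Proof:** We use induction on $\phi$. In an atomic formula replace $X$ by $F$. Let $*$ commute with $\neg$ and $\wedge$. Both properties are immediate in these cases.

Let $\phi=(\exists z)\chi(z,\vec y,X)$, and put $R(\vec y,F)=(\exists z)\chi^*(z,\vec y,F)$. Since $\partial\chi^*=\chi^*$ and limits respect implication, $R\subseteq\partial R\subseteq\partial^2R\subseteq\cdots$. By Lemma 5.2 we can compute $k$ with $\partial^kR=\partial^{k+1}R$. Let $\phi^*=\partial^kR$. Property 1 holds.

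Fix $A$ and $\vec b$. By property 1 and Lemma 5.3, the truth value of $\phi^*(\vec b,A_i)$ is eventually constant. We show that it is eventually true iff $\phi(\vec b,A)$.

Assume $\chi(c,\vec b,A)$ for some $c$. For all large $i$ we have $\chi^*(c,\vec b,A_i)$, hence $R(\vec b,A_i)$, hence $\phi^*(\vec b,A_i)$.

Conversely, assume $\partial^kR(\vec b,A_i)$ for all large $i$. Add the next $k$ elements of $A$ and apply Lemma 5.3 at each step. This shows that $R(\vec b,A_i)$ holds for arbitrarily large $i$.

Let $h(a)$ be the least number $\ge a$ such that every true instance $R(\vec y,F)$ with $\vec y\le a$ and $F\subseteq G\cap[0,a]$ has a witness $z\le h(a)$. The function $h$ is definable and nondecreasing. Let $i_0$ come from Lemma 5.3 for $\chi^*$ and $h$. Choose $i\ge i_0$ with $\vec b\le e_i$ and $R(\vec b,A_i)$, and choose $c\le h(e_i)$ with $\chi^*(c,\vec b,A_i)$. By Lemma 5.3 and $\partial\chi^*=\chi^*$, induction on $j$ gives $\chi^*(c,\vec b,A_j)$ for all $j\ge i$. Hence $\chi(c,\vec b,A)$. ∎

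**Theorem 5.5** *Let $L$ be first order, decidable, and ordered. If $L$ codes the finite subsets of $G$ then $L$ has a counting set $E\subseteq G$.*

**Proof:** Given $\psi(X)$, let $R(F)$ be the definable relation $\psi(F)$. By Lemma 5.2 we can find the finitely many relations $\partial^sR$. Compute an $i_0$ that satisfies Lemma 5.3 for all of them and for $\psi^*$. Let $E_0=\{e_i:i<i_0\}$.

Let $A\subseteq E$ and $C=A\cap E_0$. If $A$ is finite, remove the elements of $A-E_0$ from largest to smallest. This gives $\psi(A)\Leftrightarrow\partial^{|A-E_0|}R(C)$. So we take $U_C=\{s:\partial^sR(C)\}$, which is effectively ultimately periodic.

If $A$ is infinite then $\psi^*(A_i)$ is constant for $i\ge i_0-1$, so $\psi(A)\Leftrightarrow\psi^*(C)$. We take $t_C$ to be this truth value. ∎

## 6 Second Order Languages

Throughout this section $L$ is second order, decidable, and ordered. A formula is *weak* if all its set quantifiers range over finite sets; its free set variables may denote infinite sets. In order to use Theorem 5.5 we show that every formula is equivalent to a weak one.

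**Notation 6.1** Alphabets have the form $\{0,1\}^k$. An infinite word is a $k$-tuple of sets, and a finite word is a length together with $k$ finite sets. We write $z|n$ for the prefix of length $n$, and $z[m,n)$ for the part on $[m,n)$. A nonempty word *placed at $m$* is the block that lists, for each letter, the positions it occupies when the word is written starting at position $m$. In a concatenation $uv$ we always take $v$ to be placed at $|u|$, so concatenation is weakly definable without addition.

### 6.1 The Myhill–Nerode Congruence

Fix a definable $R\subseteq\Gamma^*$. Write $u\sim u'$ if $|u|=|u'|$ and $uw\in R\Leftrightarrow u'w\in R$ for all nonempty $w$. If $u\sim u'$ then $uv\sim u'v$.

The number of classes of length $n$ may be unbounded, so we do not have a finite automaton. The next lemma takes its place.

**Lemma 6.2** *Let $c_P$ be a family of colorings of $\Gamma^*$ such that equality of colors is definable in $P$ and the two words, and such that $u\sim u'$ implies $c_P(u)=c_P(u')$. There is $K$ such that, for all $P$, at most $K$ colors are taken by infinitely many words.*

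**Proof:** We first show that a class is determined by a long enough suffix and a bounded amount of other information.

*Claim.* There is $N$ such that, for every $m$ and all but finitely many $v$, the words $uv$ with $u\in\Gamma^m$ lie in at most $N$ classes.

With parameters $m$ and $z\in\Gamma^\omega$, give a word $w$ placed at $n\ge m$ the color
$$\{u\in\Gamma^m:u\,z[m,n)\,w\in R\}.$$
By Lemma 3.2 at most $K_0$ colors recur, where $K_0$ does not depend on $m$ or $z$. Let $N=2^{K_0}$.

For fixed $m$ and $z$ there are finitely many colors. So for large $n$ every word placed at $n$ has a recurring color. The class of $u\,z[m,n)$ is then determined by which recurring colors contain $u$. Hence there are at most $N$ such classes.

For fixed $m$, the words $v$ that give more than $N$ classes are closed under prefixes. We have just shown that this tree has no infinite branch. By König's lemma it is finite, which proves the claim.

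Given $v$ placed at $m$, list the words $uv$, $u\in\Gamma^m$, lexicographically, and delete each one that is equivalent to an earlier one. Let $w_j(m,v)$ be the $j$th remaining word, if it exists. For each fixed $j\le N$, the map sending the block $v$ to $c_P(w_j(m,v))$ is a definable coloring. Let $K_j$ be its bound from Lemma 3.2.

Suppose a color of $c_P$ is taken by infinitely many words. By the claim, for every $m$ it is the color of some $w_j(m,v)$ with $j\le N$. One $j$ serves for infinitely many $m$, so the color recurs in the $j$th coloring. We may take $K=K_1+\dots+K_N$. ∎

### 6.2 Every Formula Is Equivalent to a Weak Formula

Let $\mathrm{Inf}(R)$ be the set of infinite words with infinitely many prefixes in $R$. Let $\pi:\Gamma\to\Sigma$ delete some coordinates of each letter; we extend it to words.

**Lemma 6.3** *Given a weakly definable $R\subseteq\Gamma^*$, one can find a weakly definable $T\subseteq\Gamma^*$ and compute $K$ with the following properties. For $x\in\Sigma^\omega$ let $T_x=\{u\in T:\pi(u)\text{ is a prefix of }x\}$.*

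1. *$T_x$ is a tree with at least one and at most $K$ infinite branches.*
2. *$x\in\pi(\mathrm{Inf}(R))$ iff some infinite branch of $T_x$ is in $\mathrm{Inf}(R)$.*

**Proof:** Order finite words by length and then lexicographically. For a finite or infinite word $z$ let $P(z)$ be the set of its prefixes in $R$. For words of the same length write $z\lhd z'$ if either

- the least word of $P(z)\triangle P(z')$ is in $P(z)$, or
- $P(z)=P(z')$ and $z$ precedes $z'$ lexicographically.

This is a linear order on the words of each length, and it is weakly definable on finite words. For finite or infinite $w$ we have
$$u\sim u'\ \wedge\ u\lhd u'\ \Rightarrow\ uw\lhd u'w.\tag{1}$$
Indeed, if $P(u)\neq P(u')$ then appending $w$ does not change the least word of the symmetric difference. Otherwise $u$ precedes $u'$ lexicographically, and the new prefixes in $R$ are $uv$ and $u'v$ for the same words $v$. The shortest such $v$ decides in favor of $uw$. If there is none then the lexicographic order does.

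Let $T$ consist of the words $u$ for which there is no $u'\lhd u$ with $u'\sim u$ and $\pi(u')=\pi(u)$. It is weakly definable, and by (1) it is closed under prefixes. Each level of $T_x$ is nonempty, so $T_x$ has an infinite branch.

A class of $\sim$ contains at most one word of $T_x$. With parameters $(x,m)$, color $w$ by $u|m$ if $w\sim u\in T_x$ and $|u|\ge m$. Infinite branches that differ before $m$ give different colors, each taken by infinitely many words. By Lemma 6.2 the number of infinite branches is bounded independently of $x$. For each $K$, the statement that $K$ is such a bound is a sentence of $L$. Hence we can compute a bound.

One direction of part 2 is trivial. For the other, assume that $Z=\{z\in\mathrm{Inf}(R):\pi(z)=x\}$ is nonempty. Let $p_1$ be the least word that is the first prefix in $R$ of a member of $Z$. Let $p_{i+1}$ be the least word that is the $(i+1)$st prefix in $R$ of a member of $Z$ extending $p_i$. The union $z$ of the $p_i$ is the $\lhd$-least member of $Z$.

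Suppose $z=uw$ with $u\notin T$, and let $u'$ witness this. Then $u'w\in Z$, and $u'w\lhd z$ by (1). This is impossible, so $z$ is a branch of $T_x$. ∎

**Theorem 6.4** *Every formula of a decidable ordered second order language can be effectively converted to an equivalent weak formula.*

**Proof:** Call a set of infinite words *basic* if it has the form
$$\{z:(\forall m)(\exists n)\,\sigma(m,z|n)\}$$
with $\sigma$ weak. Basic sets are closed under intersection: let $\sigma(m,w)$ say that $w$ has a prefix satisfying $\sigma_1(m,\cdot)$ and a prefix satisfying $\sigma_2(m,\cdot)$.

Every basic set is $\mathrm{Inf}(R)$ for a weakly definable $R$. To see this, let $\ell(w)$ be the largest $\ell\le|w|$ such that for each $m<\ell$ some prefix of $w$ satisfies $\sigma(m,\cdot)$. Let $R$ consist of the words $wa$, with $a$ a letter, such that $\ell(wa)>\ell(w)$.

We show by induction that every formula defines a projection of a basic set. Represent numbers by singletons. An atomic formula then says that certain variables are singletons and that their elements satisfy a given relation or belong to a given set. This is basic: let $\sigma(m,w)$ say that $|w|>m$ and that the formula holds of the finite sets read from $w$. For $\wedge$ use disjoint auxiliary coordinates and intersect. For $\exists$ project.

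It remains to complement $\pi(\mathrm{Inf}(R))$. Take $T$ and $K$ from Lemma 6.3. We claim that $x\notin\pi(\mathrm{Inf}(R))$ iff there are $z_1,\dots,z_K\in\Gamma^\omega$ and $s\in\mathsf N$ such that for every $m$ there is $n>m$ with the following properties.

1. If $m\ge s$ then no $z_j|m$ is in $R$.
2. Every word of length $n$ in $T_x$ extends some $z_j|m$.

If $x\notin\pi(\mathrm{Inf}(R))$, let the $z_j$ list the infinite branches of $T_x$, with repetitions if needed. A large $s$ gives property 1, and König's lemma gives property 2. Conversely, property 2 forces every infinite branch to equal some $z_j$, and property 1 keeps it out of $\mathrm{Inf}(R)$. This proves the claim. With $s$ represented by a singleton, the condition on $(x,z_1,\dots,z_K,s)$ is basic. This completes the induction, all of whose steps are effective.

Finally, since $T_x$ has finitely many infinite branches, each is the only one through some node. Hence $x\in\pi(\mathrm{Inf}(R))$ iff there is $u\in T_x$ with the following property: the words that extend $u$ and have infinitely many extensions in $T_x$ form a chain, and infinitely many of them are in $R$. This is a weak formula. ∎

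**Theorem 6.5** *Every decidable ordered second order language $L$ has a counting set.*

**Proof:** Code a finite set $F$ by $\sum_{a\in F}2^a$. Let $L'$ be the first order language with one relation symbol for each weak formula $\sigma(F_1,\dots,F_k)$ of $L$, interpreted on codes. Then $L'$ is decidable. It is ordered, since $F$ has a smaller code than $F'\neq F$ iff $\max(F\triangle F')\in F'$. The codes of singletons form $\mathrm{POW}_2$, and inclusion shows that $L'$ codes the finite subsets of $\mathrm{POW}_2$. By Theorem 5.5, $L'$ has a counting set $E'\subseteq\mathrm{POW}_2$.

By Theorem 6.4 a query $\psi$ over $L$ may be taken to be weak. Replacing finite sets by their codes and numbers $a$ by $2^a$, we get a query $\psi'$ over $L'$ with
$$\psi(A)\iff\psi'(\{2^a:a\in A\}).$$
Hence $\{a:2^a\in E'\}$ is a counting set for $L$. ∎

### 6.3 $L$ Is CD

**Theorem 6.6** *Every decidable ordered second order language is CD.*

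**Proof:** Say that $\psi$ *splits* if there are sets $B,B'$ and an infinite set $\{0=h_0<h_1<\cdots\}$ such that

- $B$ and $B'$ differ on each interval $[h_i,h_{i+1})$, and
- $\psi$ holds of every set that agrees on each of these intervals with one of $B,B'$.

This is a sentence of $L$, and it implies that $\psi$ has uncountably many solutions. It suffices to prove the converse.

By the proof of Theorem 6.4 the solutions form a set $\pi(\mathrm{Inf}(R))$. Let
$$c_m(w)=\{u\in\Gamma^m:(\exists v)[uv\sim w]\},$$
and let $K$ be the bound from Lemma 6.2. If there are uncountably many solutions, choose $z_0,\dots,z_K\in\mathrm{Inf}(R)$ whose projections pairwise differ in infinitely many places.

For each $m$, each $z_j$ has infinitely many prefixes of some one color, and two of the $z_j$ must share such a color. One pair $z,z'$ does so for infinitely many $m$. Since $z|m\in c_m(z|n)$ for $n\ge m$, every prefix of $z$ has an extension equivalent to a prefix of $z'$. The same holds with $z$ and $z'$ exchanged.

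Given $h_i$, make the following choices in order.

1. Choose $v,n$ with $(z|h_i)v\sim z'|n$.
2. Choose $n'>n$ such that $\pi(z)$ and $\pi(z')$ differ on $[n,n')$.
3. Choose $v',n''$ with $(z'|n')v'\sim z|n''$.
4. Choose $h_{i+1}>n''$ with $z|h_{i+1}\in R$.

Let $w_i=v\,z'[n,n')\,v'\,z[n'',h_{i+1})$. If $u\sim z|h_i$ then both $uw_i$ and $u\,z[h_i,h_{i+1})$ are in $R$ and equivalent to $z|h_{i+1}$. So every infinite word made by choosing $w_i$ or $z[h_i,h_{i+1})$ for each $i$ is in $\mathrm{Inf}(R)$. Thus $\psi$ splits, with $B=\pi(z)$ and $B'=\pi(w_0w_1\cdots)$. ∎

## 7 $L$ Defines a Perfect Family $\Rightarrow$ $L$ Has a Counting Set

In this section $L$ is first order, decidable, and ordered, and $(C_b)_{b\in B}$ is a perfect family of subsets of $\mathsf N^k$.

**Lemma 7.1** *There is a definable family $(J_b)_{b\in B}$ of finite sets that contains $\emptyset$ and is such that, for each member $J$, there are infinitely many $n$ for which $J\cup\{n\}$ is a member.*

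**Proof:** Let $\mu_n(b)$ be the least $c\in B$ such that $C_c$ agrees with $C_b$ on $[0,n)^k$. It is nondecreasing in $n$ and at most $b$. Hence
$$J_b=\{n:\mu_{n+1}(b)\ne\mu_n(b)\}$$
is finite. It is empty for the least $b$.

Fix $b$ and $m$ with $J_b\subseteq[0,m)$. Then $C_{\mu_j(b)}=C_b$ for all $j\ge m$. Choose $C_{b'}\ne C_b$ that agrees with $C_b$ on $[0,m)^k$, and let $n\ge m$ be largest such that they agree on $[0,n)^k$. Let $c=\mu_{n+1}(b')$. For $j\le n$ we have $\mu_j(c)=\mu_j(b)$. For $j>n$ we have $\mu_j(c)=c\ne\mu_n(b)$. Hence $J_c=J_b\cup\{n\}$. ∎

**Theorem 7.2** *Every decidable ordered first order language that defines a perfect family has a counting set.*

**Proof:** Let $g(m)$ be least such that every $J_b\subseteq[0,m)$ has an extension $J_b\cup\{n\}$ in the family with $m\le n<g(m)$. There are finitely many such sets $J_b$, so $g$ is total. It is also definable. Call a set *spaced* if $g(x)\le y$ for all $x<y$ in it.

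Let $G$ be any infinite spaced set. The sets
$$\{x\in G:J_b\cap[x,g(x))\ne\emptyset\}$$
are finite. Every finite $H\subseteq G$ is one of them: start from $\emptyset$ and add a point of $[x,g(x))$ for each $x\in H$ in increasing order. So $L$ extended by a predicate for $G$ codes the finite subsets of $G$. By Theorem 5.5 it suffices to choose $G$ so that this extension is decidable.

A *condition* is a spaced member of the family. A condition $q$ *extends* $p$ if $p$ is an initial segment of $q$. By Lemma 7.1 every condition has a proper extension. Define $p\Vdash\sigma$ for sentences of the extended language as follows.

1. An atomic sentence of $L$ is forced iff it is true. Also, $p\Vdash t\in G$ iff the value of $t$ is in $p$.
2. $p\Vdash\sigma\wedge\sigma'$ iff $p$ forces both.
3. $p\Vdash(\exists x)\phi(x)$ iff $p\Vdash\phi(n)$ for some $n$.
4. $p\Vdash\neg\sigma$ iff no extension of $p$ forces $\sigma$.

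Forcing is preserved by extension, and no condition forces both $\sigma$ and $\neg\sigma$. By induction on $\phi(\vec y)$ we can find a formula of $L$ that defines $J_b\Vdash\phi(\vec y)$. Hence forcing is decidable. List the sentences as $\sigma_0,\sigma_1,\dots$.

CONSTRUCTION

*Stage 0:* Let $p_0=\emptyset$.

*Stage $s+1$:* Search for a proper extension $p_{s+1}$ of $p_s$ that forces $\sigma_s$ or $\neg\sigma_s$. One exists by clause 4.

END OF CONSTRUCTION

Let $G=\bigcup_sp_s$, which is infinite and spaced. By induction on $\sigma$, the sentence $\sigma$ is true iff some $p_s$ forces it. The case of negation uses that exactly one of $\sigma,\neg\sigma$ is eventually forced. Since the construction is computable, the extended language is decidable. ∎

## 8 $L$ NIP $\Rightarrow$ $L$ Has a Counting Set

In this section $L$ is first order, decidable, ordered, and NIP. We use Section 4 with $G=\mathsf N$, so $e_0=0$. We first show that a tuple of parameters affects the sequence $(e_i)$ at a bounded number of definable places.

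**Lemma 8.1** *Given $\theta(\vec x,u,\vec y)$, one can compute $i_0\geq 2$ and find definable functions $v_1,\dots,v_r$ with the following property. If $i\ge i_0$, $\vec a\le e_{i-1}$, and $\theta(\vec a,e_i,\vec b)\not\Leftrightarrow\theta(\vec a,e_{i+1},\vec b)$, then $e_{i-2}<v_j(\vec b)\le e_{i+1}$ for some $j$.*

**Proof:** For a triple $t=(a,u,u')$ let
$$\eta(t,\vec y)\iff(\exists\vec x\le a)[\theta(\vec x,u,\vec y)\not\Leftrightarrow\theta(\vec x,u',\vec y)].$$
Fix $r\geq1$. For $I\subseteq\{1,\dots,r\}$ let $\Phi_I(t_1,\dots,t_r)$ say that $\{j:\eta(t_j,\vec y)\}=I$ for some $\vec y$. By Lemma 4.3.2 we can compute $n\ge1$ such that each $\Phi_I$ is constant on $n$-sparse $3r$-tuples. Every increasing tuple from $\{e_i:i\ge n\}$ is $n$-sparse.

Suppose $\Phi_{\{1,\dots,r\}}$ is true on $n$-sparse tuples. Choose successive increasing triples $t_1,\dots,t_r$ from $\{e_i:i\ge n\}$. After each $t_j$, and before the next triple, reserve an element $a_j\in E$ followed by more than $2^{(a_j+1)^k}$ elements of $E$, where $k$ is the length of $\vec x$. Choose $\vec b$ with $\eta(t_j,\vec b)$ for all $j$.

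Two of the elements $u<u'$ reserved after $a_j$ give the same set $\{\vec x\le a_j:\theta(\vec x,u,\vec b)\}$. So $\eta((a_j,u,u'),\vec b)$ is false. Replacing $t_j$ by this triple for each $j\notin I$ gives an $n$-sparse tuple that satisfies $\Phi_I$. Hence every $\Phi_I$ is true on all $n$-sparse tuples, and $\eta$ shatters $r$ triples.

Since $L$ is NIP and decidable, we can therefore search for $r$ and $n$ such that $\Phi_{\{1,\dots,r\}}$ is false on all $n$-sparse tuples.

Let $v_0(\vec b)=0$. Let $v_{j+1}(\vec b)$ be the least $u'$ such that, for some $a$ and $u$,
$$v_j(\vec b)\ll_na\ll_nu\ll_nu'\quad\text{and}\quad\eta((a,u,u'),\vec b).$$
If there is none, say that the step *fails* and let $v_{j+1}(\vec b)=v_j(\vec b)$. By the choice of $r$, one of the first $r$ steps fails.

Let $i_0=n+2$, and let $i,\vec b$ be as in the statement. Whenever $v_j(\vec b)\le e_{i-2}$, the triple $(e_{i-1},e_i,e_{i+1})$ is available. So the step does not fail, and $v_{j+1}(\vec b)\le e_{i+1}$. Hence some $v_j(\vec b)$ with $j\le r$ exceeds $e_{i-2}$, and the first such value is at most $e_{i+1}$. ∎

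**Definition 8.2** Write $e_{\vec\jmath}$ for $(e_{j_1},\dots,e_{j_m})$. A relation between $\vec y$ and $\vec\imath$ is *simple* if it is a finite union of relations
$$(\exists\vec\jmath)[\theta(e_{\vec\jmath},\vec y)\wedge\chi(\vec\imath,\vec\jmath)],$$
where $\theta$ is over $L$ and $\chi$ is over $[<]$. An *index function* is a total function $\tau(\vec y)$ such that the relation $\tau(\vec y)=i$ is simple. Let $\lambda(y)$ be the least $i$ with $y\le e_i$.

Simple relations are effectively closed under $\wedge$, $\vee$, existential quantification of either kind of variable, and substitution of $e_i$ for $y$. Hence the following are index functions.

1. Constants, and characteristic functions of definable relations.
2. $\max(0,\lambda(v(\vec y))+s)$, for a definable function $v$ and $s\in\{-1,0,1\}$.
3. $\tau'(e_{\tau(\vec y)},\vec y)$, for index functions $\tau$ and $\tau'$.

For item 2 note that, when $i>0$, $\lambda(v)=i$ means $e_{i-1}<v\le e_i$. Index functions are uniformly computable, since their graphs are uniformly computably enumerable.

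**Lemma 8.3** *Given a simple relation $Q$, one can find index functions $\vec\tau$ and a formula $\chi$ over $[<]$ such that $Q(\vec y,\vec\imath)\Leftrightarrow\chi(\vec\imath,\vec\tau(\vec y))$.*

**Proof:** It suffices to treat $\theta(e_{i_1},\dots,e_{i_m},\vec y)$. We use induction on $m$. For $m=0$ use the characteristic function of $\theta$. For $m>0$ split into cases according to the order of the indices. If two are equal then the induction hypothesis applies. So assume that $i_m$ is strictly the largest.

Apply Lemma 8.1 with the $m$th argument as $u$. Let $\tau_1,\dots,\tau_q$ list the constants below $i_0$ and the functions $\max(0,\lambda(v_j(\vec y))+s)$ for $1\le j\le r$ and $s\in\{-1,0,1\}$. If $i\ge i_m$ is not among the values $\tau_l(\vec y)$, then changing the $m$th argument from $e_i$ to $e_{i+1}$ does not change the truth value. There are two cases.

1. Some $\tau_l(\vec y)$ is at least $i_m$. For the least such value, our formula is equivalent to $\theta(e_{i_1},\dots,e_{i_{m-1}},e_{\tau_l(\vec y)},\vec y)$. Apply the induction hypothesis with the $m$th argument as a parameter, and then use item 3 above.
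2. There is no such value. Then the $m$th argument can be moved arbitrarily far along $E$. So our formula is equivalent to $\lim_u\theta(e_{i_1},\dots,e_{i_{m-1}},u,\vec y)$, and the induction hypothesis applies.

Which case holds, and for which $l$, is expressed over $[<]$ in terms of $i_m$ and the $\tau_l(\vec y)$. ∎

**Theorem 8.4** *Every decidable ordered first order NIP language has a counting set.*

**Proof:** For $B\subseteq\mathsf N$ let $e[B]=\{e_i:i\in B\}$. For each $\phi(\vec y,X)$ we find index functions $\vec\tau$ and a first order formula $\chi(\vec\imath,X)$ over $[<]$ such that, for all $\vec y$ and $B$,
$$\phi(\vec y,e[B])\iff\chi(\vec\tau(\vec y),B).$$

If $\phi$ does not contain $X$, use its characteristic function. The atomic formula $t\in e[B]$ is equivalent to $\lambda(t)\in B\wedge\lambda(t)\ne\lambda(t+1)$. The Boolean connectives are immediate. For the quantifier,
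$$(\exists z)\chi(\vec\tau(z,\vec y),B)\iff(\exists\vec\imath)\big[\chi(\vec\imath,B)\wedge(\exists z)[\vec\tau(z,\vec y)=\vec\imath\,]\big].$$
The last conjunct is simple, so Lemma 8.3 puts the formula in the required form.

For a query $\psi$ the index functions have no arguments, and we can compute their values. This gives a query $\chi$ over $[<]$ with $\psi(e[B])\Leftrightarrow\chi(B)$. By Theorem 6.5, $[S,<]^2$ has a counting set $D$. Then $e[D]$ is a counting set for $L$. ∎

## 9 Corollaries

**Proof of Theorem 1.1:** Theorems 6.5, 7.2, and 8.4 give $1\Rightarrow2$ in cases (a), (b), and (c). The implication $3\Rightarrow4$ is immediate. Lemma 2.6 gives $2\Rightarrow3$, $2\Rightarrow5$, $4\Rightarrow1$, and $5\Rightarrow1$. In case (a), statement 1 implies CD by Theorem 6.6, and CD implies QCD. ∎

**Corollary 9.1** *Let $L$ be a sublanguage of a decidable ordered language that satisfies (a), (b), or (c). Let $a,n\in\mathsf N$ and $d\ge1$. Then the following hold.*

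1. *$L\le_{\mathsf N}[S,<]^2$ and $L$ is QCD.*
2. *$COMP\notin[1,d]QBC^a[L]$.*
3. *$PEX_{n+1}-QEX^*_n[L]\ne\emptyset$. Hence $QEX^a_n[L]\subsetneq QEX^a_{n+1}[L]$.*

**Proof:** A counting set $\{e_0<e_1<\cdots\}$ for the larger language is one for $L$. Parts 1 and 2 follow from Lemma 2.6 and Proposition 2.4.

For part 3 let $A_B=\{e_{2i}:i\in\mathsf N\}\cup\{e_{2i+1}:i\in B\}$. This set is infinite, so the answer to any query about it is determined by a finite initial segment of $B$. Let $\mathcal S$ consist of the sets $A_B$ such that $0\notin B$ and the characteristic sequence of $B$ changes value at most $n+1$ times. The machine that always guesses that there will be no further change shows that $\mathcal S\in PEX_{n+1}$.

Suppose $M$ infers $\mathcal S$ with queries and finitely many anomalies. Start with $B=\emptyset$ and run $M$ until its conjecture is a finite variant of $A_B$. Now flip all bits of $B$ from some large position on. Choose this position beyond all earlier changes and beyond the bits that determine the answers given so far. The current conjecture is then wrong infinitely often, so $M$ must abandon it. Doing this $n+1$ times forces $n+1$ mindchanges on a member of $\mathcal S$. ∎

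**Corollary 9.2** *The conclusions of Corollary 9.1 hold for the following languages. Those in items 1–3 are also CD.*

1. *$[S,<,P]^2$ for $P\in\{\mathrm{FAC},\mathrm{POLY}_b,\mathrm{POW}_b\}$.*
2. *$[S,<,\mathrm{POW}_{b_1},\dots,\mathrm{POW}_{b_k}]^2$ for any $b_1,\dots,b_k\ge2$.*
3. *$[S,<,\mathrm{flip}]^2$, where $\mathrm{flip}$ changes the least significant binary 1 of a number to 0.*
4. *Every decidable first order extension of Büchi arithmetic $[+,<,V_b]$, where $V_b(x)$ is the largest power of $b$ that divides $x$.*
5. *Every decidable first order extension of $[+,<,P]$, where $P$ is not ultimately periodic and each factor of its characteristic sequence occurs infinitely often.*
6. *$[+,<,\mathrm{FAC}]$.*

**Proof:** The languages in items 1, 2, and 3 are decidable by [8], [3, Theorem 4.9], and [17] respectively. In item 4 let $C_y$ be the set of powers of $b$ at which $y$ has a nonzero digit. In item 5 let $C_y=\{x:x+y\in P\}$. Both are perfect families. The language in item 6 is decidable [20] and NIP [15]. ∎

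**Note 9.3** Gasarch and Hird asked whether $[S,<,\mathrm{POW}_2,\mathrm{POW}_3]^2$ is QCD. Item 2 says that it is. This particular fact can also be obtained by combining [3] with [2].

## 10 Open Questions

Does every decidable ordered first order language reduce to $[S,<]^2$? We do not know. A counterexample would have a formula that shatters arbitrarily long lists, and none of its decidable first order extensions could define a perfect family.

We also do not know whether the order can be dropped from case (a) of Theorem 1.1.
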